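\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Bounding the Error of Physics-Informed Neural Networks with a Single Test Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peng, Zhou, Zhang and Yao showed that the uniform error of a Physics-Informed Neural Network (PINN) on a second order elliptic equation is controlled by its expected residuals. Their proof converts both expectations into uniform bounds and then quotes an a priori estimate from elliptic theory. We give a direct proof that uses only the second derivative test and examines the PDE residual on one ball inside the domain. It requires no maximum principle as a prerequisite, no interpolation inequality on the domain, and no limit. The theorem is recovered in full with an explicit constant. The interior regularity of the domain also drops out of the bound, which therefore remains meaningful on domains with cusps.
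\end{abstract}

\begin{keyword}
PINN\sep error bound\sep elliptic equations\sep expected loss\sep elementary proof
\end{keyword}

\end{frontmatter}

\section{Introduction}

Neural networks have become a common tool for solving partial differential equations. For the Dirichlet problem
\begin{align}
\mathcal{L}[u](x)&=q(x),\quad x\in\Omega,\nonumber\\
u(x)&=\tilde u(x),\quad x\in\partial\Omega,\label{pde}
\end{align}
a Physics-Informed Neural Network (PINN) \cite{raissi} is a function $F_\Theta$ trained to satisfy both equations at sample points. Training thus acts on averages such as
\begin{align}\label{losses}
\mathbb{E}\,|F_\Theta(\mathbf{Y})-\tilde u(\mathbf{Y})|
\qquad\text{and}\qquad
\mathbb{E}\,|\mathcal{L}[F_\Theta](\mathbf{X})-q(\mathbf{X})|,
\end{align}
where $\mathbf{Y}$ is a uniform random point of $\partial\Omega$ and $\mathbf{X}$ is a uniform random point of $\Omega$. The main theorem of Peng, Zhou, Zhang and Yao \cite[Theorem 2.4]{peng} bounds $\sup_\Omega|F_\Theta-u|$ in terms of \eqref{losses} when $\mathcal{L}$ is elliptic and the functions involved are Lipschitz.

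Their proof has two stages. An interpolation inequality \cite[Lemma 2.3]{peng}, applied on $\partial\Omega$ and on $\Omega$, bounds each residual everywhere. The a priori estimate \cite[Theorem 3.7]{gt} then bounds the error. That estimate has several steps of its own: the weak maximum principle is obtained from its strict form by a limit, extended to operators with a zeroth order term, and applied to a supersolution.

Later analyses also treat the stability of the equation separately from the control of the residual. Shin, Darbon and Karniadakis \cite{shin} use Schauder theory and the maximum principle, while Mishra and Molinaro \cite{mishra} combine stability with quadrature estimates. Mukherjee et al.\ \cite{mukherjee} apply the maximum principle to uniform residual bounds, obtained by formal verification or from Lipschitz constants and grid values. We know of no proof of the theorem of \cite{peng} in the literature that is simpler than the original one.

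We observe that the PDE residual need not be bounded everywhere. A large error forces a large residual at one explicit test point. Since the error is itself Lipschitz and is small on $\partial\Omega$, this point cannot be close to the boundary. The residual is therefore large on a full ball, whose volume does not depend on the shape of $\Omega$. This has two consequences.
\begin{enumerate}
\item The theorem follows from one second derivative test and two one-line estimates of an expectation. No result from elliptic theory or from \cite{peng} is used.
\item The interior regularity constant of \cite{peng} disappears. The resulting bound holds on domains where the interior interpolation inequality of the original proof fails for every choice of constant.
\end{enumerate}
Two ingredients are borrowed. Adding $e^{\alpha x_1}$ to a function and inspecting a maximum point is the classical device behind the maximum principle, and our $\alpha$ is essentially that of \cite[Theorem 3.7]{gt}. Integrating a Lipschitz function over a ball on which it keeps half of its height is the idea of \cite[Lemma 2.3]{peng}. Our contribution is the reduction to one interior ball.

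Section \ref{method} contains the proof. Section \ref{example} works out an example that separates it from the original argument, and Section \ref{conclusion} gives closing remarks.

\section{Methodology}\label{method}

The test point is constructed in subsection \ref{point}, and the error bound is deduced in subsection \ref{bounds}.

\subsection{The Test Point}\label{point}

We keep the standing assumptions of \cite{peng}. The domain $\Omega\subset\mathbb{R}^d$ is bounded, and
\begin{align*}
\mathcal{L}[h]:=\sum_{i,j}a_{ij}(x)\,\partial_{ij}h+\sum_i b_i(x)\,\partial_i h+c(x)h,
\end{align*}
where $\sum_{i,j}a_{ij}\zeta_i\zeta_j\geq\lambda_0\|\zeta\|^2$ for a constant $\lambda_0>0$, the $b_i$ are bounded, and $c\leq0$. After a translation, $0<x_1<D$ on $\Omega$. Put
\begin{align*}
\alpha:=1+\sup_\Omega|b_1|/\lambda_0,\qquad K:=e^{\alpha D}-1.
\end{align*}

Given $h\in C^0(\bar\Omega)\cap C^2(\Omega)$ and $t>0$, a \textit{test point of level $t$} is a point $z$ at which $v:=h+(t/\lambda_0)e^{\alpha x_1}$ attains its maximum over $\bar\Omega$. Since $1\leq e^{\alpha x_1}\leq K+1$,
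\begin{align}\label{p1}
\sup_\Omega h\leq h(z)+Kt/\lambda_0.
\end{align}
If $z\in\Omega$, the gradient of $v$ vanishes at $z$ and its Hessian is negative semidefinite, so $\sum a_{ij}\partial_{ij}v+\sum b_i\partial_iv\leq0$ there. As $c\leq0$, $\alpha\geq1$ and $\alpha a_{11}+b_1\geq\lambda_0$, we conclude that whenever $z\in\Omega$ and $h(z)\geq0$,
\begin{align}\label{p2}
\mathcal{L}[h](z)\leq-\frac{t}{\lambda_0}\,\alpha\bigl(\alpha a_{11}(z)+b_1(z)\bigr)e^{\alpha z_1}\leq-t.
\end{align}

\subsection{Error Bounds of PINNs}\label{bounds}

We first recall the quantities in the statement of \cite{peng}. Let $B(x,r)$ be the closed ball, and let $\omega:=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the unit ball. Write $S_1:=\partial\Omega$ and $S_2:=\Omega$. The symbol $|\cdot|$ denotes volume on $S_2$ and surface measure on $S_1$, where uniform sampling presupposes $0<|\partial\Omega|<\infty$. For $l,\delta_1,\delta_2>0$ and $i=1,2$, set
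\begin{align*}
R_{S_i}&:=\inf_{x\in S_i,\,r>0}\frac{|B(x,r)\cap S_i|}{\min\{|S_i|,\omega r^d\}},\\
\tilde\delta_i&:=\max\left\{\frac{2\delta_i}{R_{S_i}},\
2l\left(\frac{\delta_i|S_i|}{l\,R_{S_i}\,\omega}\right)^{\frac{1}{d+1}}\right\},
\end{align*}
with $\tilde\delta_i:=\infty$ if $R_{S_i}=0$.\footnote{In \cite{peng} the formula for $\tilde\delta_2$ is misprinted with the index $1$, and $R_{\partial\Omega}$ is not defined separately. We read both as the proof there requires.} Taking $r$ large shows that $R_{S_i}\leq1$.

\begin{theorem}[Error bound from expected residuals]\label{main}
Let $\Omega$ and $\mathcal{L}$ be as above, let $u$ solve \eqref{pde}, and let $u,F_\Theta\in C^0(\bar\Omega)\cap C^2(\Omega)$. Assume that
\begin{enumerate}
\item[\rm(1)] $\mathbb{E}\,|F_\Theta(\mathbf{Y})-u(\mathbf{Y})|<\delta_1$;
\item[\rm(2)] $\mathbb{E}\,|\mathcal{L}[F_\Theta](\mathbf{X})-q(\mathbf{X})|<\delta_2$;
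\item[\rm(3)] each of $F_\Theta$, $u$, $\mathcal{L}[F_\Theta]$ and $q$ has Lipschitz constant at most $l/2$ on $\bar\Omega$.
\end{enumerate}
With $\rho:=\bigl(\delta_2|\Omega|/(l\omega)\bigr)^{1/(d+1)}$ and $C:=K+\lambda_0/2$, we have
\begin{align}\label{bound}
\sup_\Omega|F_\Theta-u|\ \leq\ \tilde\delta_1+C\,\frac{2l\rho}{\lambda_0}\ \leq\ \tilde\delta_1+C\,\frac{\tilde\delta_2}{\lambda_0}.
\end{align}
\end{theorem}

The constant $C$ depends only on $\mathcal{L}$ and $\Omega$, so the outer inequality is \cite[Theorem 2.4]{peng}. The middle term does not involve $R_\Omega$.

\begin{proof}
The second inequality holds because $R_\Omega\leq1$. For the first, we may assume $\tilde\delta_1<\infty$. Let $h$ be either of the functions $\pm(F_\Theta-u)$, so that $h$ and $\mathcal{L}[h]$ are $l$-Lipschitz. Let $z$ be a test point of level $2l\rho$. By \eqref{p1}, it suffices to show that $h(z)\leq\tilde\delta_1+l\rho$. If this fails, then $h>\tilde\delta_1$ on $B(z,\rho)\cap\bar\Omega$.

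\emph{Case 1: $B(z,\rho)$ contains a point $y\in\partial\Omega$.} Put $r:=\tilde\delta_1/(2l)$. Since $h(y)>2lr$, we have $h\geq lr$ on $B(y,r)\cap\partial\Omega$, and hence
\begin{align}\label{boundary}
\mathbb{E}\,|h(\mathbf{Y})|\geq lr\,\frac{|B(y,r)\cap\partial\Omega|}{|\partial\Omega|}
\geq R_{\partial\Omega}\min\left\{lr,\frac{l\omega r^{d+1}}{|\partial\Omega|}\right\}\geq\delta_1,
\end{align}
where the last step is the definition of $\tilde\delta_1$. This contradicts condition (1).

\emph{Case 2: $B(z,\rho)$ misses $\partial\Omega$.} The ball is connected and its centre is in $\bar\Omega$, so it lies in $\Omega$. By \eqref{p2}, $\mathcal{L}[h](z)\leq-2l\rho$. Thus $|\mathcal{L}[h]|\geq l\rho$ on the whole ball, and
\begin{align*}
\mathbb{E}\,|\mathcal{L}[h](\mathbf{X})|\geq l\rho\,\frac{\omega\rho^d}{|\Omega|}=\delta_2.
\end{align*}
This contradicts condition (2).
\end{proof}

The proof of the main theorem is now complete. Although \cite{peng} leaves $C$ unspecified, its argument gives a constant without the summand $\lambda_0/2$. If $R_\Omega$ is allowed back into the bound, the test point gives that constant too, along with the version for uniform residuals \cite[Theorem 2.1]{peng}.

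\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, $\sup_\Omega|F_\Theta-u|\leq\tilde\delta_1+K\tilde\delta_2/\lambda_0$. If conditions {\rm(1)--(3)} are replaced by $\sup_{\partial\Omega}|F_\Theta-u|<\delta_1$ and $\sup_\Omega|\mathcal{L}[F_\Theta]-q|<\delta_2$, then $\sup_\Omega|F_\Theta-u|\leq\delta_1+K\delta_2/\lambda_0$.
\end{corollary}

\begin{proof}
Let $h=\pm(F_\Theta-u)$. For the first claim, assume that $\tilde\delta_1,\tilde\delta_2<\infty$, take a test point $z$ of level $\tilde\delta_2$, and suppose that $h(z)>\tilde\delta_1$. Estimate \eqref{boundary} with $y=z$ excludes $z\in\partial\Omega$, so $\mathcal{L}[h](z)\leq-\tilde\delta_2$ by \eqref{p2}. With $r:=\tilde\delta_2/(2l)$ we get $|\mathcal{L}[h]|\geq lr$ on $B(z,r)\cap\Omega$. Then
\begin{align*}
\mathbb{E}\,|\mathcal{L}[h](\mathbf{X})|\geq R_\Omega\min\{lr,\,l\omega r^{d+1}/|\Omega|\}\geq\delta_2,
\end{align*}
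a contradiction. Hence $h(z)\leq\tilde\delta_1$, and \eqref{p1} gives the claim.

For the second claim, take level $\delta_2$. If $h(z)>\delta_1$, then $z\in\Omega$ and $\mathcal{L}[h](z)\leq-\delta_2$, which is excluded. Again \eqref{p1} applies.
\end{proof}

For Poisson's equation, $\alpha=\lambda_0=1$ and the axes may be rotated freely. Thus $K=e^D-1$, where $D$ is the width of any slab containing $\Omega$, and we recover \cite[Corollary 2.2]{peng}.

We add three comments on the hypotheses and the rates.
\begin{itemize}
\item \textit{Squared losses.} By the Cauchy--Schwarz inequality, conditions (1) and (2) hold once the usual mean squared losses are below $\delta_1^2$ and $\delta_2^2$.
\item \textit{Boundary sampling.} Case 1 needs only that $lr\,\mathbb{P}(\mathbf{Y}\in B(y,r))\geq\delta_1$ for all $y\in\partial\Omega$. For any law of $\mathbf{Y}$ and any such $r$, we may replace $\tilde\delta_1$ by $2lr$. In particular, if this probability is at least $\kappa r^{d-1}$ for small $r$, the boundary term improves to $2l(\delta_1/(\kappa l))^{1/d}$ for small $\delta_1$.
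\item \textit{The interior rate.} We do not claim that the power of $\delta_2$ is optimal. The Alexandrov--Bakelman--Pucci estimate \cite[Theorem 9.1]{gt} leads to a better power, also without interior regularity, but it is a much deeper tool than those used here or in \cite{peng}.
\end{itemize}

\section{An Example: 2d Poisson's Equation on a Cusp}\label{example}

Take $\mathcal{L}=\Delta$ on
\begin{align*}
\Omega:=\{(x_1,x_2):\ 0<x_1<1,\ |x_2|<x_1^2\},
\end{align*}
which has area $2/3$ and diameter $2$. For small $r$, the ball of radius $r$ about $(r,0)$ meets $\Omega$ in a set of area at most $16r^3/3$. Therefore $R_\Omega=0$, and the bound of \cite{peng} gives no information.

The boundary is a closed curve of finite length. For $y\in\partial\Omega$, either $B(y,r)$ contains the whole curve, or $r<2$ and the ball contains an arc of length at least $r$. Hence $R_{\partial\Omega}\geq1/(2\pi)$, so $\tilde\delta_1$ is finite, and Theorem \ref{main} gives
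\begin{align}\label{cusp}
\sup_\Omega|F_\Theta-u|\leq\tilde\delta_1+(2e-1)\,l\left(\frac{2\delta_2}{3\pi l}\right)^{1/3}.
\end{align}

To reach \eqref{cusp} along the original route, one would bound the PDE residual uniformly by a multiple of $\delta_2^{1/3}$. No such bound holds under the hypotheses of the theorem. Indeed, let $u=q=0$, and in place of $F_\Theta$ take the $C^2$ function
\begin{align*}
F_s(x):=\tfrac16\max\{s-x_1,0\}^3,\qquad 0<s<1.
\end{align*}
Then $\Delta F_s=\max\{s-x_1,0\}$, condition (3) holds with $l=2$, and
\begin{align*}
\mathbb{E}\,|\Delta F_s(\mathbf{X})|=3\int_0^s(s-x_1)\,x_1^2\,dx_1=\frac{s^4}{4}.
\end{align*}
So condition (2) holds with $\delta_2=s^4$, while $\sup_\Omega|\Delta F_s|=s=\delta_2^{1/4}$ is not $O(\delta_2^{1/3})$ as $s\to0$. The interior interpolation inequality is false on this domain, so it cannot be implicit in our proof of Theorem \ref{main}.

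\section{Conclusion}\label{conclusion}

We have proved the error bound of Peng, Zhou, Zhang and Yao by inspecting one ball around one maximum point. If the error is too large, then either the ball reaches the boundary and the boundary loss is large, or it lies inside the domain and the PDE loss is large. The argument uses only calculus and removes the interior regularity assumption.

The bound still depends on the Lipschitz constant of the trained network and on how well the boundary is sampled. Controlling these two quantities during training is a separate problem that the present argument does not address.

\end{document}
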